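# Nearly-Optimal Compression Matrices for Multichannel Estimation of Two Signal Powers Are Uncomputable

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the smallest Cramér-Rao bound (CRB) achievable by linear compression when the powers of Gaussian signals with known covariance matrices are estimated from independent snapshots of a $d$-channel receiver. The sampler may combine any number of snapshots, and the CRB is evaluated at given powers. For two signals in white noise of known or unknown power, we prove that the optimal sum of the two CRBs is uncomputable. More precisely, for each rational sampling rate in $(0,1)$ there is a $\delta>0$ such that no algorithm, given $d$ and the two rational covariance matrices, can always approximate the optimum within a factor $1+\delta$ or return a sampler within that factor. The proof is a reduction from MIP\*=RE. On the positive side, for any number of linearly independent covariance matrices, a semidefinite program gives snapshot-by-snapshot samplers that are asymptotically within a factor 2 of the optimum. If only one power is of interest, snapshot-by-snapshot sampling loses nothing.**

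***Index Terms*—Compressive covariance sensing, sampler design, Cramér-Rao bound, computability, nonlocal games.**

## I. Introduction

We consider a receiver that keeps a fixed number of linear measurements per input sample and must estimate the powers of signals whose covariances are otherwise known. The question is how small the Cramér-Rao bound (CRB) can be made, and which compression matrix achieves that value. It arises, for instance, when a multiantenna spectrum sensor monitors several transmitters through an analog combining stage.

Romero and López-Valcarce [1] posed this question for one scalar stationary signal in noise. Their low- and high-SNR designs essentially select individual frequency bins. Related problems have similarly simple answers. Generalized eigenvectors are optimal for discriminating two Gaussian covariances [2] and for compressing data about one covariance parameter [3]. Filter banks are optimal for the capacity and the distortion of sub-Nyquist systems [4], [5]. For several parameters, earlier work has characterized identifiability after compression [6] and the loss caused by random samplers in models with a parametric mean [7]. One might therefore expect the optimal CRB for several signals to be given by a finite optimization over the samplers of one bin or snapshot.

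We show that no such description exists once there are two signals and an arbitrary number of channels. **Our main result, Theorem 3, states that the optimal CRB for two signals in white noise cannot be approximated by any algorithm within a certain fixed factor $1+\delta$.** The hard instances have rational, well-conditioned covariance matrices and independent snapshots. The difficulty is that combining independent snapshots can lower the CRB, and no computable function of the number of channels bounds how many must be combined.

Two elementary results delimit this phenomenon, both for linearly independent covariance matrices. Combining snapshots gives no gain if only one power is of interest, whatever the number of nuisance powers (Theorem 1). In general it gains at most a factor 2, and a semidefinite program approximates the optimum within that factor (Theorem 2).

The source of undecidability is the theorem MIP\*=RE [8], in its constant-answer form [9], [10]. Nonlocal games have recently been used to prove that the capacity of Gaussian networks is uncomputable [11], and a gain in Fisher information from joint measurements is known for quantum Gaussian states [12]. The problem here is classical and involves a single linear map and two scalars of interest. The main new step is Lemma 2, which shows that weak noise correlations turn the CRB into the payoff of a game whose strategies are projectors.

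Sec. II sets up the problem, and Sec. III treats samplers that process snapshots separately. Sec. IV proves the main result, first for known and then for unknown noise power. Sec. V gives an example with three channels, and Sec. VI concludes.

## II. Problem Formulation

The snapshots $x_1,\dots,x_N\in\mathbb C^d$ are independent with distribution $\mathcal{CN}(0,\Sigma)$, where

$$\Sigma=R_0+\sum_{j=1}^M\theta_jR_j\succ0. \tag{1}$$

The matrices $R_j\succeq0$ are known and the powers $\theta_j>0$ are unknown. Noise of known power is represented by $R_0$, and noise of unknown power by one of the other terms. The DFT bins of this sequence are again independent with covariance $\Sigma$, so snapshots may also be read as frequency bins.

Stack the snapshots into $x\in\mathbb C^L$, $L=dN$. A *sampler* of block length $N$ and rate $\rho\in(0,1)$ is a matrix $\Phi\in\mathbb C^{K\times L}$ of full row rank with $K\le\rho L$. Its output is $\Phi x$. It is *separable* if each row involves only one snapshot. Different snapshots may receive different numbers of rows.

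A $d\times d$ matrix $X$ acts on $\mathbb C^L\cong\mathbb C^d\otimes\mathbb C^N$ as $X\otimes I_N$, and we omit the identity factor. We write $\tau$ for the trace divided by the dimension, $\|X\|_2^2=\tau(X^HX)$, and $\|X\|$ for the operator norm. The Fisher information matrix (FIM) per input sample is

$$F_{ij}=\tau(\Pi R_i\Pi R_j),\qquad \Pi=\Phi^H(\Phi\Sigma\Phi^H)^{-1}\Phi. \tag{2}$$

If the first $m$ powers are of interest, the cost of a sampler is $\mathrm{CRB}_m(F)=\sum_{j\le m}(F^{-1})_{jj}$, taken as infinite for singular $F$. At a given $\theta$, define

$$C_m(\rho)=\inf_{N,\Phi}\ \mathrm{CRB}_m(F). \tag{3}$$

Let $C_m^{\rm sep}(\rho)$ be the same infimum over separable samplers.

The matrix $\Omega=\Sigma^{1/2}\Pi\Sigma^{1/2}$ is an orthogonal projector of rank $K$. For $c\in\mathbb R^M$ we have

$$c^TFc=\|\Omega A_c\Omega\|_2^2,\qquad A_c=\sum_jc_j\Sigma^{-1/2}R_j\Sigma^{-1/2}.$$

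The following bound reduces to the one used in [1] when $G=0$. A free skew-Hermitian term is used in a similar way in quantum estimation [13].

**Lemma 1.** *If $\Omega$ is an orthogonal projector, $A^H=A$ and $G^H=-G$, then*

$$\|\Omega A\Omega\|_2^2\le\tau\big(\Omega(A+G)^H(A+G)\big).$$

*Proof:* The matrix $\Omega A\Omega$ is the Hermitian part of $\Omega(A+G)\Omega$. Hence $\|\Omega A\Omega\|_2\le\|\Omega(A+G)\Omega\|_2\le\|(A+G)\Omega\|_2$. ■

## III. Separable Samplers

Let $\mathcal X=\{X\in\mathbb C^{d\times d}:0\preceq X\preceq I,\ \tau(X)\le\rho\}$. For any sampler, the average $X$ of the $N$ diagonal $d\times d$ blocks of $\Omega$ lies in $\mathcal X$. Lemma 1 then gives

$$c^TFc\le\tau\big(X(A_c+G)^H(A_c+G)\big) \tag{4}$$

for all $c$ and all skew-Hermitian $G\in\mathbb C^{d\times d}$.

Conversely, let $X\in\mathcal X$ have eigenvalues $\xi_a$. Its *nested sampler* measures the components of $\Sigma^{-1/2}x_t$ along the eigenvectors with $\xi_a\ge t/N$. This sampler is separable and has $K=\sum_a\lfloor N\xi_a\rfloor\le\rho L$. Writing $A_c$ in the eigenbasis of $X$, we find

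$$\lim_{N\to\infty}c^TFc=\frac1d\sum_{a,b}\min(\xi_a,\xi_b)\,|(A_c)_{ab}|^2. \tag{5}$$

### A. One Power of Interest

Let $\Psi(A)=\max_{X\in\mathcal X}\tau(XA^2)$. This is $1/d$ times the sum of the $\rho d$ largest eigenvalues of $A^2$, the last one counted fractionally.

**Theorem 1.** *If $R_1,\dots,R_M$ are linearly independent, then*

$$C_1(\rho)=C_1^{\rm sep}(\rho)=\Big[\inf_{c:\,c_1=1}\Psi(A_c)\Big]^{-1}.$$

*Proof:* Let $\mathcal F$ be the closure of the set of FIMs of either class of samplers. It is compact, and it is convex because samplers can be concatenated. By (4) with $G=0$, and by (5) with a maximizing $X$ that commutes with $A_c$, we have $\max_{\mathcal F}c^TFc=\Psi(A_c)$.

The function $c^TFc$ is linear in $F$ and convex in $c$. Sion's minimax theorem [14] therefore gives

$$\max_{F\in\mathcal F}\ \inf_{c_1=1}c^TFc=\inf_{c_1=1}\Psi(A_c).$$

The inner infimum is concave in $F$. At nonsingular $F$ it is continuous and equals $1/(F^{-1})_{11}$. Since $X=\rho I$ produces a nonsingular element of $\mathcal F$, the maximum is approached by samplers with nonsingular FIM. ■

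### B. Several Powers of Interest

Let $B_m(\rho)$ be the infimum of $\mathrm{CRB}_m(F)$ over all pairs of a matrix $X\in\mathcal X$ and a real symmetric $F\succ0$ that satisfy (4) for all $c$ and $G$. This constraint requires a quadratic form in $M+d^2$ real variables to be nonnegative, and the coefficients of that form are linear in $(X,F)$. Hence $B_m$ is the value of a semidefinite program.

**Theorem 2.** *If $R_1,\dots,R_M$ are linearly independent, then*

$$B_m(\rho)\le C_m(\rho)\le C_m^{\rm sep}(\rho)\le2B_m(\rho).$$

*The last inequality is achieved asymptotically by nested samplers.*

*Proof:* The first inequality follows from (4), and the second is immediate. Let $(X,F)$ be feasible and work in the eigenbasis of $X$. Each pair $a<b$ contributes

$$\xi_b|(A_c)_{ab}+G_{ab}|^2+\xi_a|(A_c)_{ab}-G_{ab}|^2$$

to $d$ times the right-hand side of (4). Minimizing over $G$, with the convention $0/0=0$, gives

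$$c^TFc\le\frac1d\sum_{a,b}\frac{2\xi_a\xi_b}{\xi_a+\xi_b}\,|(A_c)_{ab}|^2.$$

This is at most twice (5). The limiting FIM of the nested sampler therefore dominates $F/2$. ■

## IV. Joint Samplers for Two Powers

We now show that the factor 2 cannot be brought arbitrarily close to 1 by any method. Consider the two settings

$$\Sigma=\theta_1R_1+\theta_2R_2+I\qquad\text{and}\qquad\Sigma=\theta_1R_1+\theta_2R_2+\theta_3I, \tag{6}$$

with the CRB evaluated at $\theta_j=1$. A complex matrix is called rational if its real and imaginary parts are.

**Theorem 3.** *Fix a rational $\rho\in(0,1)$ and one of the settings in (6). There are rational constants $t,\delta>0$ and an algorithm that maps each Turing machine to a dimension $d$ and rational Hermitian matrices $R_1,R_2\in\mathbb C^{d\times d}$, with eigenvalues in $[1/100,\,2]$, such that*

- *$C_2(\rho)<t$ if the machine halts;*
- *$C_2(\rho)>(1+\delta)t$ if it does not.*

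**Corollary 1.** *For this rate, setting and $\delta$, with $(d,R_1,R_2)$ as input:*

1. *No algorithm always returns a rational number in $[C_2,(1+\delta)C_2]$.*
2. *No algorithm always returns a rational sampler of cost at most $(1+\delta)C_2$.*
3. *No computable function of $d$ bounds the block length needed to reach cost $(1+\delta)C_2$.*

*Proof:* In the first two cases, comparing the number or the cost with $(1+\delta)t$ would decide the halting problem. In the third, the existence of a sampler of bounded block length and cost below $(1+\delta)t$ is a first-order statement about real numbers. It is decidable [15], and would again decide halting. ■

In particular, $C_2$ is not the value of any finite semialgebraic optimization problem that can be constructed algorithmically from the data. The remainder of this section proves Theorem 3.

### A. Weakly Correlated Channels

Fix distinct unit vectors $u_1,\dots,u_s\in\mathbb R^2$ and put $\kappa_{ab}=1-u_a^Tu_b$. Divide the channels into $s$ groups of sizes $d_a$. For $j=1,2$, let $\Lambda_j$ be the diagonal matrix equal to the $j$-th coordinate of $u_a$ on group $a$. Thus $\Lambda_1^2+\Lambda_2^2=I$.

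For a matrix $X$ on $\mathbb C^L$, let $X_{ab}$ be its block between groups $a$ and $b$, over all snapshots, padded with zeros to size $L\times L$. An orthogonal projector is *split* if it has the form $S=\bigoplus_aS_a$, with $S_a$ acting on $\mathbb C^{d_a}\otimes\mathbb C^N$. A split projector does not mix groups, but it may mix snapshots.

A *payoff* is a function of split projectors of the form

$$g(S)=\sum_ah_a\tau(S_a)-\sum_{a<b}\operatorname{sgn}(u_a^Tu_b)\,\|S_aV_{ab}S_b\|_2^2. \tag{7}$$

Here $h_a\in\mathbb R$ and $V_{ab}\in\mathbb C^{d_a\times d_b}$, with $|h_a|\le5$ and $\|V_{ab}\|\le5$. We require $V_{ab}=0$ when $u_a^Tu_b\in\{0,-1\}$.

We associate a covariance matrix with each payoff. For $a\ne b$, let

$$w_{ab}=\frac{(1-\kappa_{ab})(2-\kappa_{ab})}{\kappa_{ab}}.$$

Let $W$ be Hermitian with $W_{aa}=0$ and $W_{ab}=V_{ab}/\sqrt{2|w_{ab}|}$ for $a<b$, taken as zero if $V_{ab}=0$. Set

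$$\Sigma=I+\varepsilon W+\varepsilon^2H,\qquad H=\bigoplus_a\Big(\sum_{b\ne a}\frac{W_{ab}W_{ba}}{\kappa_{ab}}-\frac{h_a}2I\Big). \tag{8}$$

For a sampler with $\Pi$ as in (2), define the $2\times2$ matrix $\Gamma$ and the vector $\gamma$ by

$$\Gamma_{ij}=\tau(\Pi\Lambda_i\Pi\Lambda_j),\qquad\gamma_j=\tau(\Pi\Lambda_j).$$

For matrices, $O(\cdot)$ refers to the operator norm.

**Lemma 2.** *The following hold for all sufficiently small $\varepsilon>0$. The threshold on $\varepsilon$ and the implied constants depend only on $u_1,\dots,u_s$, and not on the group sizes, the payoff, $N$ or the sampler.*

*(i) For each sampler there is a split projector $S$ with*

$$\operatorname{Tr}\Gamma\le K/L+\varepsilon^2g(S)+O(\varepsilon^3).$$

*If the sampler is separable, $S$ can be chosen block diagonal across snapshots.*

*(ii) For each split projector $S$ there is a sampler with $K=\operatorname{rank}S$ and*

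$$\operatorname{Tr}\Gamma=\tau(S)+\varepsilon^2g(S)+O(\varepsilon^3),$$

$$\Gamma=\sum_a\tau(S_a)u_au_a^T+O(\varepsilon^2),\qquad\gamma=\sum_a\tau(S_a)u_a+O(\varepsilon^2).$$

*Proof:* *Step 1: expansion in $\varepsilon$.* Let $P$ be the orthogonal projector onto the range of $\Phi^H$. Then $\Pi=(P\Sigma P)^\dagger=P+E$, where $E=PEP$ and

$$E=-\varepsilon PWP+\varepsilon^2(PWPWP-PHP)+O(\varepsilon^3).$$

For Hermitian $X$,

$$\sum_j\tau(X\Lambda_jX\Lambda_j)=\sum_{a,b}(1-\kappa_{ab})\|X_{ab}\|_2^2. \tag{9}$$

Put $\omega^2=\sum_{a\ne b}\kappa_{ab}\|P_{ab}\|_2^2$. The matrix

$$P-\sum_jP\Lambda_jP\Lambda_jP=\sum_jP\Lambda_j(I-P)\Lambda_jP$$

is positive semidefinite, and by (9) its normalized trace is $\omega^2$. Hence $\sum_j\tau(E\Lambda_jP\Lambda_j)=\tau(E)+O(\varepsilon\omega^2)$. Expanding $\operatorname{Tr}\Gamma$ and applying (9) to $P$ and to $E$, we obtain

$$\operatorname{Tr}\Gamma=\tau(P)-\omega^2-2\varepsilon\tau(PW)+\varepsilon^2f(P)+O(\varepsilon\omega^2+\varepsilon^3), \tag{10}$$

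where

$$f(P)=\sum_{a,b}(3-\kappa_{ab})\|(PWP)_{ab}\|_2^2-2\tau(PH).$$

*Step 2: comparison with a split projector.* Suppose that $S$ is split and $\|P-S\|_2=O(\omega+\varepsilon)$. Put $S^\perp=I-S$ and

$$\widetilde W=SWS^\perp+S^\perp WS.$$

The diagonal blocks of $\widetilde W$ vanish. We have $\tau(SW)=0$ and

$$SPS=S-S(P-S)^2S,\qquad S^\perp PS^\perp=S^\perp(P-S)^2S^\perp.$$

Since $W-\widetilde W=SWS+S^\perp WS^\perp$, these identities give

$$|\tau(P(W-\widetilde W))|\le\|W\|\,\|P-S\|_2^2.$$

Also, $|f(P)-f(S)|=O(\|P-S\|_2)$ and $2\varepsilon^2\omega\le\varepsilon\omega^2+\varepsilon^3$. We may therefore replace $\tau(PW)$ by $\tau(P\widetilde W)$ and $f(P)$ by $f(S)$ in (10).

Define the Hermitian matrix $Y$ by $Y_{aa}=0$ and $Y_{ab}=-\widetilde W_{ab}/\kappa_{ab}$, and let

$$\eta^2=\sum_{a\ne b}\kappa_{ab}\|P_{ab}-\varepsilon Y_{ab}\|_2^2.$$

Completing the square gives

$$-\omega^2-2\varepsilon\tau(P\widetilde W)=-\eta^2+\varepsilon^2\sum_{a\ne b}\frac{\|\widetilde W_{ab}\|_2^2}{\kappa_{ab}}.$$

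Now use the identities

$$\|\widetilde W_{ab}\|_2^2=\|S_aW_{ab}\|_2^2+\|W_{ab}S_b\|_2^2-2\|S_aW_{ab}S_b\|_2^2$$

and $3-\kappa_{ab}-2/\kappa_{ab}=-w_{ab}$. With the choice of $H$ in (8), they yield

$$f(S)+\sum_{a\ne b}\frac{\|\widetilde W_{ab}\|_2^2}{\kappa_{ab}}=\sum_ah_a\tau(S_a)-\sum_{a\ne b}w_{ab}\|S_aW_{ab}S_b\|_2^2=g(S).$$

Since $\omega^2\le2\eta^2+O(\varepsilon^2)$, we conclude that

$$\operatorname{Tr}\Gamma=\tau(P)+\varepsilon^2g(S)-(1+O(\varepsilon))\,\eta^2+O(\varepsilon^3). \tag{11}$$

*Step 3: proof of (i).* Let $P_0=\sum_aP_{aa}$. Then $0\preceq P_0\preceq I$ and

$$\tau(P_0-P_0^2)=\|P-P_0\|_2^2=O(\omega^2).$$

Let $S$ be the spectral projector of $P_0$ for the eigenvalues above $1/2$. It is split, and it is block diagonal across snapshots whenever $P$ is. The inequality $\min(z,1-z)^2\le z(1-z)$ on $[0,1]$ gives $\|P_0-S\|_2=O(\omega)$. Thus (11) applies, and its $\eta^2$ term is nonpositive for small $\varepsilon$.

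*Step 4: proof of (ii).* Given $S$, define $Y$ as in Step 2. It satisfies $SYS=S^\perp YS^\perp=0$. Hence $G=YS-SY$ is skew-Hermitian and $GS-SG=Y$. Choose a sampler with

$$P=e^{\varepsilon G}Se^{-\varepsilon G}=S+\varepsilon Y+O(\varepsilon^2).$$

Then $\eta=O(\varepsilon^2)$, and (11) gives the formula for $\operatorname{Tr}\Gamma$. Moreover,

$$\Pi=S+\varepsilon(Y-SWS)+O(\varepsilon^2).$$

The coefficient of $\varepsilon$ has zero diagonal blocks, whereas $\Lambda_j$ and $\Lambda_iS\Lambda_j$ are block diagonal. The first-order terms of $\Gamma$ and $\gamma$ therefore vanish. ■

### B. Encoding a Game

The constants in Lemma 2 deteriorate as the number of groups grows. To obtain a fixed $\delta$, we must encode arbitrarily large games using a bounded number of groups.

A *game* with $q$ answers is a list of question pairs $(x_e,y_e)$, $e=1,\dots,\ell$, together with sets $\mathcal L_e\subset\{1,\dots,q\}^2$ of losing answers. A *strategy* assigns to each question $x$ orthogonal projectors $E_1^x,\dots,E_q^x$ that sum to $I$, all on a common space $\mathbb C^N$. Its *loss* is

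$$\frac1\ell\sum_e\sum_{(a,b)\in\mathcal L_e}\tau(E_a^{x_e}E_b^{y_e}).$$

We use two known results.

**Fact 1** ([8], [9, Thm. 6.10]; see [10, Secs. 1 and 2.2] for the synchronous formulation). *There are constants $q$ and $\lambda>0$ and an algorithm that maps each Turing machine to a game with $q$ answers such that the infimum of the loss, over all $N$ and all strategies, is zero if the machine halts and at least $\lambda$ otherwise.*

The list of question pairs is obtained by enumerating the random seeds of the verifier.

**Fact 2** (quantum expanders [16]). *For every sufficiently large $D$ there are unitaries $Z_1,Z_2\in\mathbb C^{D\times D}$ such that every nonzero traceless $Y$ satisfies*

$$\sum_{i=1}^2\|Z_iYZ_i^H-Y\|_2^2>\tfrac25\|Y\|_2^2. \tag{12}$$

Indeed, [16] shows that averaging the conjugations by two Haar unitaries and their inverses gives a map whose norm on traceless matrices tends in probability to $\sqrt3/2<9/10$.

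In the next lemma and its proof, $\tau$ and $\|\cdot\|_2$ are normalized on $\mathbb C^n\otimes\mathbb C^N$.

**Lemma 3.** *There are constants $r$, $g_0$ and $\lambda_0>0$ and an algorithm that maps each Turing machine to an integer $n$, integers $|h_a|\le5$, and matrices $V_{ab}\in\mathbb C^{n\times n}$ with algebraic entries and $\|V_{ab}\|\le5$, with the following property. The supremum of*

$$\sum_{a=1}^rh_a\tau(S_a)-\sum_{a<b}\|S_aV_{ab}S_b\|_2^2 \tag{13}$$

*over all $N$ and all orthogonal projectors $S_1,\dots,S_r$ on $\mathbb C^n\otimes\mathbb C^N$ equals $g_0$ if the machine halts, and is at most $g_0-\lambda_0$ otherwise.*

*Proof:* *Construction.* Take the game from Fact 1. Index a basis of $\mathbb C^{2\ell}$ by slots $(e,0)$ and $(e,1)$, labelled $x_e$ and $y_e$ respectively. Let $\mathcal G$ be the finite group of signed permutation matrices that preserve labels.

Find a multiple $D$ of $|\mathcal G|$ and rational unitaries satisfying (12). An exhaustive search terminates, because rational unitaries are dense (by the Cayley transform) and (12) is an open, decidable condition. Put $n=2\ell D$.

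Let $G_1,\dots,G_D$ list each element of $\mathcal G$ equally often. On $\mathbb C^{2\ell}\otimes\mathbb C^D$ define

$$U_0=\bigoplus_{k=1}^DG_k,\quad U_1=I\otimes Z_1,\quad U_2=I\otimes Z_2,\quad U_3=I,$$

where the direct sum runs over the basis of $\mathbb C^D$. Let $J_{ab}$ map slot $(e,1)$ to slot $(e,0)$ whenever $(a,b)\in\mathcal L_e$, annihilate all other slots, and act trivially on $\mathbb C^D$. Then $\|J_{ab}\|\le1$.

We use $r=6q$ projectors, named $P_a$, $P'_a$ and $Q_{ai}$ for $1\le a\le q$ and $0\le i\le3$. Define

$$\begin{aligned}\Delta={}&\Big\|\sum_aP_a-I\Big\|_2^2+\sum_{a<b}\|P_aP_b\|_2^2+\sum_{a,b}\|P_aJ_{ab}P'_b\|_2^2\\&+\sum_{a,i}\Big(\|Q_{ai}+U_iP_aU_i^H-I\|_2^2+\|Q_{ai}+P'_a-I\|_2^2\Big).\end{aligned}$$

Any projectors satisfy

$$\Big\|\sum_aS_a-I\Big\|_2^2=1-\sum_a\tau(S_a)+2\sum_{a<b}\|S_aS_b\|_2^2.$$

Applying this identity shows that $g_0-\Delta$ has the form (13), with $g_0=1+8q$. The coefficients $h_a$ are $5$, $4$ or $2$. Up to adjoints, each $V_{ab}$ is $0$, $\sqrt3I$, some $\sqrt2U_i$, or one of the matrices $J$. It remains to evaluate $\inf\Delta$.

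Let $\mathcal N$ be the algebra of matrices that are block diagonal over slots, act trivially on $\mathbb C^D$, and have equal blocks on equally labelled slots. Strategies correspond exactly to projectors $E_1,\dots,E_q\in\mathcal N$ that sum to $I$. Under this correspondence,

$$\text{loss}=2\sum_{a,b}\|E_aJ_{ab}E_b\|_2^2. \tag{14}$$

*Halting case.* Set $P_a=P'_a=E_a$ and $Q_{ai}=I-E_a$. Since $\mathcal N$ commutes with every $U_i$, the value of $\Delta$ is half the loss. Hence $\inf\Delta=0$.

*Non-halting case.* Write $\Delta=\eta^2$. The implied constants below depend only on $q$. The last sum in $\Delta$ gives

$$\|P_a-P'_a\|_2\le2\eta,\qquad\|U_iP_aU_i^H-P_a\|_2\le4\eta.$$

Let $\bar P_a$ be the normalized partial trace of $P_a$ over $\mathbb C^D$, tensored with $I_D$. Applying (12) to the traceless part of each $D\times D$ block gives $\|P_a-\bar P_a\|_2=O(\eta)$.

Let $\hat P_a$ be the average of $G\bar P_aG^H$ over $G\in\mathcal G$. It is Hermitian and commutes with $\mathcal G$, so it lies in $\mathcal N$. By convexity,

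$$\|\hat P_a-\bar P_a\|_2^2\le\frac1{|\mathcal G|}\sum_{G\in\mathcal G}\|G\bar P_aG^H-\bar P_a\|_2^2=\|U_0\bar P_aU_0^H-\bar P_a\|_2^2=O(\eta^2).$$

Thus $\|\hat P_a-P_a\|_2=O(\eta)$.

Put $A=\sum_bb\,\hat P_b\in\mathcal N$. Since $\|P_bP_a\|_2\le\eta$ for $b\ne a$, we have $\|(A-aI)P_a\|_2=O(\eta)$. Assign each eigenvalue of $A$ to a nearest element of $\{1,\dots,q\}$, and let $E_a\in\mathcal N$ be the resulting spectral projectors. They sum to $I$. Every eigenvalue not assigned to $a$ is at distance at least $1/2$ from $a$, so

$$\|(I-E_a)P_a\|_2\le2\|(A-aI)P_a\|_2=O(\eta).$$

This also gives $\|E_aP_b\|_2=O(\eta)$ for $b\ne a$. Together with $\|\sum_bP_b-I\|_2\le\eta$, these bounds imply $\|E_a-P_a\|_2=O(\eta)$.

By (14), the strategy $(E_a)$ has loss $O(\eta^2)$. Its loss is at least $\lambda$, so $\Delta\ge\lambda_0$ for an absolute constant $\lambda_0>0$. ■

The use of quantum expanders to test a large system with a bounded number of conditions is in the spirit of [17]. Rounding approximate measurements to exact ones is standard; see, for example, [18].

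### C. Known Noise Power

Lemma 2 controls a trace of the FIM, while the cost involves its inverse. To connect them, fix a real symmetric $2\times2$ matrix $T\succ0$. For $Z\succ0$, the Cauchy–Schwarz inequality gives

$$\operatorname{Tr}(Z^{-1})\operatorname{Tr}(T^{-2}Z)\ge(\operatorname{Tr}T^{-1})^2. \tag{15}$$

Equality holds when $Z$ is a multiple of $T$. The left-hand side is smooth, so the excess in (15) is $O(\varepsilon^4)$ when $Z$ is within $O(\varepsilon^2)$ of a fixed positive multiple of $T$. We add channels that allow this condition to be met.

*Balancing groups.* Let $\mu(u)=uu^T$ and choose

$$T=\frac1{10}\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad v_1=\frac1{13}\begin{bmatrix}12\\-5\end{bmatrix},\quad v_2=\frac1{13}\begin{bmatrix}-5\\12\end{bmatrix},\quad v_3=\frac1{\sqrt2}\begin{bmatrix}1\\1\end{bmatrix}.$$

The matrices $\mu(v_i)$ form a basis of the real symmetric $2\times2$ matrices. The weights $\beta=(507,507,142)/1156$ sum to one and satisfy

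$$\mu_*:=\sum_i\beta_i\mu(v_i)=\frac14\begin{bmatrix}2&-1\\-1&2\end{bmatrix}\ \propto\ T^{-1}.$$

Take $r$ *active* groups of size $n$, carrying the data of Lemma 3. Their directions $u_a$ are fixed distinct rational unit vectors in the open first quadrant, different from the $v_i$. Their inner products are positive, so the signs in (7) agree with (13).

Add one *balancing* group for each $v_i$, with direction $v_i$ and size $\lceil\beta_ik\rceil n$, where $k$ is an integer chosen below. These groups do not enter the payoff. Then $d=k'n$ with $k'=r+\sum_i\lceil\beta_ik\rceil$. The supremum $g_*$ of the payoff (7) satisfies

$$g_*=g_0/k'\ \text{ if the machine halts},\qquad g_*\le(g_0-\lambda_0)/k'\ \text{ otherwise}. \tag{16}$$

We claim that, for a sufficiently large $k$ depending only on $\rho$, any active projectors can be completed to a split projector with the same payoff and with

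$$\tau(S)\le\rho,\qquad\sum_a\tau(S_a)\mu(u_a)=\rho\mu_*+O(\varepsilon^3), \tag{17}$$

where the sum runs over all groups.

To see this, solve

$$\sum_iz_i\mu(v_i)=\rho\mu_*-\sum_{a\le r}\tau(S_a)\mu(u_a).$$

For active groups $\tau(S_a)\le1/k'$, so $z_i\to\rho\beta_i$ uniformly as $k\to\infty$. The fraction of channels in balancing group $i$ tends to $\beta_i$. For large $k$, therefore, $z_i$ lies between zero and that fraction.

Replace each active $S_a$ by $S_a\otimes I$, which preserves the payoff, so that $L\ge\varepsilon^{-3}$. Give balancing group $i$ any projector of rank $\lfloor z_iL\rfloor$. This proves the second part of (17). Taking traces gives $\rho-O(\varepsilon^3)\le\tau(S)\le\rho$, and the claim follows. We fix this $k$. From now on, implied constants may depend on $\rho$ but not on the machine.

*The signals.* With $\Sigma$ given by (8), let

$$R_i=\sum_jT_{ij}\Lambda_j\quad(i=1,2),\qquad R_w=\Sigma-R_1-R_2.$$

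The diagonal entries of $R_1$ and $R_2$ lie in $[1/65,1/4]$. For small $\varepsilon$, the noise covariance $R_w$ has eigenvalues in $[1/2,1]$. The FIM at $\theta_1=\theta_2=1$ is $F=T\Gamma T$.

By Lemma 2(i), every sampler satisfies

$$\operatorname{Tr}(T^{-2}F)=\operatorname{Tr}\Gamma\le\rho+\varepsilon^2g_*+O(\varepsilon^3).$$

Conversely, take active projectors with payoff at least $g_*-\varepsilon$ and complete them as in (17). The sampler of Lemma 2(ii) meets this bound up to $O(\varepsilon^3)$. It also has $F=\rho T\mu_*T+O(\varepsilon^2)$, and $T\mu_*T$ is a multiple of $T$. Hence (15) gives

$$C_2(\rho)=\frac{(\operatorname{Tr}T^{-1})^2}{\rho+\varepsilon^2g_*}+O(\varepsilon^3). \tag{18}$$

*White noise and rational data.* Multiplying each snapshot by $R_w^{-1/2}$ whitens the noise and leaves $C_2$ unchanged. Compute rational Hermitian matrices within $\varepsilon^3$ of $R_w^{-1/2}R_iR_w^{-1/2}$ in operator norm, and output them. Their eigenvalues lie in $[1/100,2]$.

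In the original coordinates, this changes $R_1$, $R_2$ and $\Sigma$ by $O(\varepsilon^3)$. It therefore changes $\Pi=(P\Sigma P)^\dagger$ and $F$ by $O(\varepsilon^3)$, uniformly over samplers. The lower bound in (18) used a linear functional of $F$, and the upper bound used a uniformly well-conditioned $F$. Both remain valid.

By (16), the main terms of (18) in the two cases differ by at least a constant multiple of $\varepsilon^2$. Fix a rational $\varepsilon$ small enough that this difference dominates the error terms. The two ranges of $C_2$ are then separated by a fixed interval, which determines $t$ and $\delta$. This proves Theorem 3 for known noise power.

### D. Unknown Noise Power

We now also make the cross-information between the signals and the noise vanish to sufficient order. Take $T=I/10$ and $\mu(u)=(uu^T,u)$. Let $v_i=[\cos(2\pi i/5)\ \ \sin(2\pi i/5)]^T$ for $i=1,\dots,5$, and put

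$$\beta_i=\tfrac15\big(1+\tfrac1{10}\mathbf 1^Tv_i\big),\qquad\mathbf 1=[1\ \ 1]^T.$$

The $\mu(v_i)$ form a basis of their five-dimensional space, because a trigonometric polynomial of degree two with five zeros vanishes. The weights are positive and sum to one. The moments of the regular pentagon give $\mu_*=(I/2,\ \mathbf 1/20)$. Hence the construction leading to (16) and (17) applies unchanged.

With $\Sigma$ as in (8), define

$$R_w=\tfrac13\big(\Sigma-\tfrac1{10}(\Lambda_1+\Lambda_2)\big),\qquad R_j=R_w+\tfrac1{10}\Lambda_j.$$

Then $R_1+R_2+R_w=\Sigma$, and $R_w\succeq I/4$ for small $\varepsilon$. After whitening the noise, the signal covariances have eigenvalues in $[3/5,7/5]$.

Use $\theta_1+\theta_2+\theta_3$ as the nuisance parameter, which does not affect the CRB for $\theta_1$ and $\theta_2$. The three derivatives of the covariance become $\Lambda_1/10$, $\Lambda_2/10$ and $R_w$. By the Schur complement formula, the cost is $\operatorname{Tr}Z^{-1}$, where

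$$Z=T\big(\Gamma-\zeta\zeta^T/\nu\big)T,\qquad\zeta_j=\tau(\Pi\Lambda_j\Pi R_w),\qquad\nu=\tau\big((\Pi R_w)^2\big).$$

Since $Z\preceq T\Gamma T$, the lower bound in (18) follows as before.

For the upper bound, the identity $\Pi\Sigma\Pi=\Pi$ gives

$$\zeta=\tfrac13\big(\gamma-\tfrac1{10}\Gamma\mathbf 1\big).$$

The sampler obtained from (17) and Lemma 2(ii) has $\Gamma=\rho I/2+O(\varepsilon^2)$ and $\gamma=\rho\mathbf 1/20+O(\varepsilon^2)$. Thus $\zeta=O(\varepsilon^2)$. Also, $\nu$ is bounded below by a constant multiple of $K/L$. It follows that $Z=T\Gamma T+O(\varepsilon^4)$, which yields (18).

Whitening, rational approximation and the choice of $\varepsilon$ proceed as in Sec. IV-C. This completes the proof of Theorem 3. ■

## V. A Three-Channel Example

The gain from combining snapshots can be seen without Facts 1 and 2. Take $d=3$, $\rho=1/2$ and known noise power. Let each channel be a group, with directions $u_1,u_2,u_3$ at angles $0^\circ$, $-6^\circ$ and $105^\circ$. Let $T$ be one fifth of the adjugate of $\sum_au_au_a^T$. The matrices $R_i=\sum_jT_{ij}\Lambda_j$ are

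$$R_1\approx\operatorname{diag}(0.1888,\,0.1804,\,0.0195),\qquad R_2\approx\operatorname{diag}(0.0708,\,0.0274,\,0.3789).$$

Choose $V_{ab}=1$ and $h=(0,0,-1)$ in (8), and let the noise covariance be $\Sigma-R_1-R_2$. Only $u_1^Tu_2$ is positive among the three inner products. Viewing the $S_a$ as $N\times N$ matrices, the payoff is

$$g(S)=\frac1{3N}\operatorname{Tr}(S_1S_3+S_2S_3-S_1S_2-S_3).$$

For diagonal projectors $g\le0$, as is seen by checking the values $0$ and $1$. This is the Bell–Wigner inequality [19]. By Lemma 2(i), it constrains every separable sampler.

For $N=2$, let $S_1,S_2,S_3$ project onto lines at angles $30^\circ$, $-30^\circ$ and $0^\circ$. Then

$$g=\tfrac16\big(\tfrac34+\tfrac34-\tfrac14-1\big)=\tfrac1{24}.$$

Moreover, $\sum_a\tau(S_a)u_au_a^T\propto T^{-1}$, so no balancing groups are needed. Lemma 2 and (15) give

$$\frac{C_2^{\rm sep}(1/2)}{C_2(1/2)}\ge1+\frac{\varepsilon^2}{12}-O(\varepsilon^3).$$

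For small $\varepsilon$, taking three joint measurements of each pair of snapshots therefore beats every separable sampler, including time-varying ones.

## VI. Conclusions

In the multichannel Gaussian model (1), with linearly independent covariance matrices, optimal compression for one power of interest reduces to an eigenvalue computation and a convex minimization. For two powers, a semidefinite program determines the optimal CRB within a factor 2, but no algorithm determines it within a certain factor $1+\delta$. This holds for known and for unknown noise power, even though the designer is given the powers at which the CRB is evaluated.

The constant $\delta$ produced by the proof is very small, and the hard instances use an unbounded number of channels. We have not determined the best computable approximation factor, which lies between $1+\delta$ and $2$. Computability for a fixed number of channels, or for Toeplitz spatial covariances, is also left open.
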